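# Rulings by Carrier Sensing in the SINR Model: Near-Tight Bounds for Duplex Mode and Adaptive Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *ruling* is a well-separated set of nodes that comes close to every node. Pei and Vullikanti compute rulings in the SINR model by carrier sensing. Their running time drops by one logarithmic factor with full duplex radios and by another with adaptive power. We ask what these two capabilities are actually worth.

We consider $n$ nodes in the plane, with path-loss exponent $\alpha>2$ and pairwise distances at least an inverse polynomial fraction of the required separation. No messages are decoded: in each slot, a node learns one exact comparison between its received power and a threshold of its choice. The designer may choose $q$ power levels within a polynomial range. Up to powers of $\log\log n$, the time needed to compute a constant-ratio ruling with high probability is $\log n$ in half duplex mode, for every $q$, and
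$$\sqrt{\log n}+\frac{\log n}{\log(q+1)}$$
in full duplex mode. Thus neither capability alone gives sublogarithmic time, while together they give a nearly quadratic speedup.

## I. Introduction

A basic step in distributed wireless scheduling is to select transmitters that are far from each other and close to everyone else. An $(\omega_1,\omega_2)$-*ruling* [2] of a node set $W$ is a subset whose nodes are at least $\omega_1$ apart and which comes within $\omega_2$ of every node of $W$. Pei and Vullikanti [1] reduce constant-factor maximum link scheduling under uniform power to one ruling per link-length class, with $\omega_2/\omega_1$ constant.

Their time per ruling depends on the radio. It is $O(\log^3 n)$ for half duplex radios with fixed power, $O(\log^2 n)$ if either full duplex or adaptive power is available, and $O(\log n)$ if both are. These upper bounds suggest that the two capabilities bring separate benefits. We ask whether that is true of the problem itself, and find that the substantial benefit comes only from their combination.

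### A. Contributions

All results are for the message-less model of Section III. Nodes lie in the plane, at least $\omega_1/n^{O(1)}$ apart, and each obtains one exact threshold comparison per slot.

(1) *A sublogarithmic algorithm.* With full duplex and $q$ suitable power levels in a polynomial range, a constant-ratio ruling can be computed with high probability in
$$O\Big(\Big(\sqrt{\log n}+\frac{\log n}{\log(q+1)}\Big)(\log\log n)^4\Big)$$
slots (Theorem IV.1). The best earlier bound we know in the SINR model is $O(\log n)$ [1], [4]. The reduction of [1] carries the speedup over to link scheduling (Corollary IV.5).

(2) *Matching lower bounds.* Half duplex needs $\log n-O(1)$ slots with any power levels. Full duplex needs $\Omega(\log n/\log(q+1))$ slots with $q$ levels. It needs $(1-o(1))\sqrt{\log n}$ slots with any set of levels in a polynomial range, even a continuum (Theorem VIII.1). No bound on the network's diameter is assumed, here or in the algorithms.

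(3) *Little gain from either capability alone.* Half duplex radios with one power level already achieve $O(\log n\log\log n)$ (Theorem VII.1). So each capability by itself saves at most a factor $O(\log\log n)$.

### B. Key Challenges

The square root is visible with two nodes. They spend $t$ slots measuring their channel gain to $t$ bits. After that, each can transmit at a random power and test, in the same slot, whether the other's power is higher. A test is inconclusive with probability about $2^{-t}$, so $t$ tests all fail with probability about $2^{-t^2}$.

In a network, other nodes' random powers swamp this delicate comparison, and there is no time to take turns. Three ideas overcome this.

- The tested quantities sum to nearly zero over a group of nodes, so a test still splits the group somewhere.
- Channel reciprocity turns any split, however uneven, into a constant-factor reduction of the group.
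- Two nearby elected nodes give their whole cluster a linear coordinate. Two nearly perpendicular coordinates separate all close pairs at once.

### C. Organization

Sections II and III cover related work and the model. Section IV outlines the main algorithm, and Sections V and VI supply its components. Section VII treats non-adaptive power, and Section VIII gives the lower bounds. Longer proofs are in the appendices.

## II. Related Work

Scheideler, Richa and Santi [3] compute constant-density dominating sets in $O(\log n)$ slots using tunable carrier sensing. Halldórsson, Wang and Yu [4] build on this to obtain $(r,2r)$-rulings in $O(\log n)$ slots, using decoded messages. Unlike ours, the bounds of [1], [4] assume no minimum distance. Message-less symmetry breaking is also studied in the beeping model [8]. Kowalski and Mosteiro [9] study a variant of that model in which a sum of signals is compared with a threshold.

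The closest result on the value of power control is due to Halldórsson, Holzer and Markatou [5]. For single-hop leader election with messages, they show that a power range of $\exp(n^{1/\Theta(t)})$ is necessary and sufficient for $t$ rounds. With a polynomial range this means about $\log n/\log\log n$ rounds. Our problem is multi-hop, and calibration lets us use finely spaced levels. Kothapalli et al. [7] obtain a similar square-root saving for graph coloring with one-bit messages. In their setting every edge is a private channel and comes with an orientation.

We use several known tools: bitwise elimination [10], sifting [11], shattering [12], and Linial's color reduction [13], which we run over superimposed codes in the spirit of [14]. Our lower bounds use many symmetric pairs, as in [6]. The additional point here is the treatment of continuous power.

## III. Preliminaries and Definitions

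**Computing model.** A set $W$ of at most $n$ anonymous nodes lies in the plane. Nodes have private randomness and act in synchronized slots. They know $n$, $\omega_1$, the constant $\alpha>2$, the background noise, and a lower bound $\omega_1/n^{O(1)}$ on pairwise distances. We scale $\omega_1$ and the maximum power to $1$ and subtract the noise from all thresholds. Write $\Gamma(u,v)=d(u,v)^{-\alpha}$.

In each slot, node $v$ chooses a threshold $\theta_v$ and a power $p_v$, which is either $0$ or one of the available levels. It learns only whether
$$\sum_{w\ne v}p_w\Gamma(w,v)\ge\theta_v .$$
This is *full duplex* mode. In *half duplex* mode, a node with $p_v>0$ learns nothing.

Logarithms are to base 2, and $n$ is sufficiently large. "W.h.p." means with probability at least $1-n^{-c}$ for any prescribed constant $c$.

**Cover, load and hearing.** A set is $\rho$-*separated* if its pairwise distances are at least $\rho$. It $\rho$-*covers* the nodes within distance $\rho$ of it. It has *load $K$ at scale $\rho$* if every disk of radius $\rho$ contains at most $K$ of its nodes.

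Let $I_A(v)=\sum_{w\in A\setminus\{v\}}\Gamma(w,v)$. Node $v$ *hears $A$ at range $\rho$* if $I_A(v)\ge\rho^{-\alpha}$. This is tested in one slot, in which $A$ transmits at power 1. It holds whenever another node of $A$ is within $\rho$ of $v$.

**Proposition III.1 (Packing).** *There are constants $c_0,a\ge1$, depending only on $\alpha$, such that the following holds. If $A$ has load $K\ge2$ at scale $\rho$, and $\lambda\ge1$, then:*

1. *$A$ has load $c_0K\lambda^2$ at scale $\lambda\rho$;*
2. *the nodes of $A$ at distance at least $\lambda\rho$ from a point deliver power at most $c_0K\lambda^{2-\alpha}\rho^{-\alpha}$ to it;*
3. *a node that hears $A$ at range $\rho$ has another node of $A$ within $K^a\rho$.*

*Proof.* A disk of radius $\lambda\rho$ is covered by $O(\lambda^2)$ disks of radius $\rho$, which gives (1). Summing over rings of radii $2^i\lambda\rho$ gives (2). For (3), take $\lambda=K^a$, with $a$ so large that $c_0K^{1-a(\alpha-2)}<1$ for all $K\ge2$. ∎

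**Knockout** [10]. Suppose the nodes of $A$ have $\ell$-bit labels. A *knockout at range $\rho$* uses one slot per bit. Surviving nodes with bit 1 transmit, and surviving nodes with bit 0 drop out if they hear them at range $\rho$. This works in half duplex mode.

**Proposition III.2 (Knockout).** *Survivors within distance $\rho$ have equal labels. If $A$ has load $K\ge2$ at scale $\rho$, the survivors $\ell K^a\rho$-cover $A$.*

*Proof.* If two such survivors differed in a bit, one would have dropped out. A node that drops out is within $K^a\rho$ of a node that survives that slot. ∎

## IV. Distributed Algorithm: Overview

**Theorem IV.1 (Performance).** *There is a constant $\gamma=\gamma(\alpha)$ such that the following holds in the model of Section III. For every $q\ge1$, there is a set of at most $q$ power levels in $[n^{-O(1)},1]$ with which full duplex nodes compute a $(1,\gamma)$-ruling w.h.p. in*
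$$O\Big(\Big(\sqrt{\log n}+\frac{\log n}{\log(q+1)}\Big)(\log\log n)^4\Big)\text{ slots.}$$

We begin with two lemmas that use only power 1. They are proved in Appendix A.

**Lemma IV.2 (Sifting).** *In $O(\log\log n)$ half duplex slots, one can compute a subset that w.h.p. $1$-covers $W$ and has load $K_0=\log^{O(1)}n$ at scale $1$.*

**Lemma IV.3 (Shattering).** *There is an integer $k=\log^{O(1)}n$, with $k\ge K_0$, such that the following holds. Let $A$ have load $K$ at scale $\rho$, where $2\le K\le K_0$, and let $H\ge K_0$. In $O(\log H)$ full duplex slots, one can compute disjoint sets $R,U\subseteq A$ such that:*

1. *$R$ is $\rho$-separated and $K^{O(1)}\rho$-covers $A\setminus U$;*
2. *w.h.p., $U$ has load $k$ at scale $H\rho$.*

Adaptive power is used only on the sparse remainder $U$. We fix the following parameters.

| Symbol | Value |
|---|---|
| $Q$ | an integer with $k^{a+3}\le Q\le2^{\sqrt{\log n}}$ |
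| $\tau$ | $\log n/\log Q$, so that $\tau\ge\log Q$ |
| $J$ | the least integer with $(3/2)^J>k$, so that $J=\Theta(\log\log n)$ |
| $H$ | $Q^{12(J+1)}$, so that $H\le n$ |

The power levels are $i/Q$ for $1\le i\le Q$, and $1.1^{-i}$ for $1\le i\le O(\log n)$. There are at most $2Q$ of them. Sections V and VI prove the next lemma.

**Lemma IV.4 (Separation).** *Let $A$ have load $K$ at scale $\rho$, where $2\le K\le K_0$ and $1/H\le\rho\le1$. In each of the following cases, a $\rho$-separated set $R\subseteq A$ with the stated covering property can be computed w.h.p. in $O(\tau(\log\log n)^3)$ slots.*

1. *If $\rho=1/H$, then $R$ $1$-covers $A$.*
2. *If $A$ is $r$-separated for a known $r$ with $r<\rho\le Qr$, then $R$ covers $A$ within distance $K^{O(1)}\rho\log(2\rho/r)$.*

The exponents in these three lemmas depend only on $\alpha$.

*Proof of Theorem IV.1.* Put $Q=\lfloor\min\{q/2,2^{\sqrt{\log n}}\}\rfloor$. If $Q<k^{a+3}$, then $\log(q+1)=O(\log\log n)$ and Theorem VII.1 suffices. Otherwise, let $r^*=\log^{-\Theta(1)}n$ be a power of $1/2$. Run the following steps, each on the output of the previous one.

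1. Apply Lemma IV.2, and then Lemma IV.4(1) with $K=K_0$.
2. Raise the separation from $1/H$ to $r^*$ by Lemma IV.4(2), with $\rho=\min\{Qr,r^*\}$ and $K=K_0$.
3. Raise it to $1$ by Lemma IV.4(2), with $\rho=2r$ and $K=25$. An $r$-separated set has load 25 at scale $2r$.

Covering radii add up. Step 1 contributes at most 2. Step 2 makes $O(J)$ calls and contributes $O(JK_0^{O(1)}r^*\log Q)$, which is at most 1 for a suitable exponent in $r^*$. Each call in step 3 contributes $O(r)$, and these form a geometric series. There are $O(\log\log n)$ calls in total, which gives the time bound. ∎

For a link set $L$, let $g(L)\ge1$ be the number of length classes, as in [1].

**Corollary IV.5 (Link Scheduling).** *In the setting of [1], let $L$ have $m$ links. Suppose the senders of any two links in one length class are at least an $m^{-O(1)}$ fraction of their length apart. With full duplex and adaptive power for scheduling, a constant-factor approximation to uniform-power maximum link scheduling can be computed w.h.p. in $O(g(L)\sqrt{\log m}(\log\log m)^4)$ slots.*

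*Proof.* By [1, Lemma IV.1 and Theorem IV.2], Algorithm 1 of that paper is feasible and constant-approximate for any constant ratio $\omega_2/\omega_1>1$. For each class it needs one sensing slot and a ruling $R$ of some of the class's senders. It must then discard the remaining longer links whose senders are $\omega_1$-covered by $R$, and may discard any whose senders are $\omega_2$-covered.

Compute $R$ by Theorem IV.1, and discard the senders that hear $R$ at range $\omega_1$. Since $R$ has load 9 at that scale, $\omega_2=\max\{\gamma,9^a\}\,\omega_1$ suffices. ∎

## V. Distributed Algorithm: Leaders in Sparse Sets

The following procedure is the only place where powers other than 0 and 1 occur.

**Algorithm $\mathrm{Shrink}(C,D)$.** Set $\sigma=(Q^2D)^{-\alpha}$ and $C'=\emptyset$. Initially no node is *blocked*.

*Calibration.* While $C$ transmits at power 1, each $v\in C$ finds by binary search a value $\hat I(v)$ with
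$$|\hat I(v)-I_C(v)|\le Q^{-2}\max\{I_C(v),D^{-\alpha}\}.$$

*Trials.* All nodes of $C$, blocked or not, repeat the following $\Theta(\tau)$ times.

1. Each $v$ draws $x_v$ uniformly from $\{1/Q,2/Q,\dots,1\}$. It transmits at power $x_v$ and senses with threshold $x_v\hat I(v)$. The resulting bit divides $C$ into two *sides*.
2. Let $S(w)$ be the power that $w$ receives when the opposite side transmits at power 1. If $S(w)\ge\sigma$, then $w$ is a *donor*. It finds by binary search a level $p_w=1.1^{-i}$ with $\sigma/1.1\le p_wS(w)<\sigma$.
3. For each side in turn, the donors $w$ of the opposite side transmit at powers $p_w$. The unblocked nodes of the side that receive at least $0.9\sigma$ join $C'$ as one *batch*. The batch, and all nodes that hear it at range $2Q^3D$, become blocked.

The output is $C'$.

**Lemma V.1 (Shrinking).** *Let $1/n\le D\le n$, and let $C$ have load $k$ at scale $Q^4D$. Then $\mathrm{Shrink}(C,D)$ takes $O(\tau\log\log n)$ slots, and:*

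1. *w.h.p., every node of $C$ that has another node of $C$ within $D$ is $Q^4D$-covered by $C'$;*
2. *every $X\subseteq C'$ $Q^3D$-covers at least $\frac32|X|$ nodes of $C$.*

Call a set $E$-*clustered* if it is partitioned into clusters of diameter at most $E$, with different clusters at least $Q^5E$ apart. Nodes need not know which cluster they belong to.

**Lemma V.2 (Clustering).** *Let $1/H\le\rho\le1$, and let $U$ have load $k$ at scale $H\rho$. In $O(J\tau\log\log n)$ slots, w.h.p., each node of $U$ obtains a color $j\in\{1,\dots,J\}$ such that color class $j$ is $E_j$-clustered, where $E_j=Q^{12j-6}\rho$.*

**Lemma V.3 (Election).** *Let $C$ be any subset of one such color class. In $O(J\tau\log\log n)$ slots, w.h.p., exactly one node of $C$ is elected in every cluster that meets $C$.*

The proofs are in Appendix B.

## VI. Distributed Implementation with Adaptive Power

A cluster can be far wider than $\rho$ and can contain many close pairs. We separate all of them with four elections.

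A *dipole* is an ordered pair $(w,w')$ of distinct nodes in one cluster. Its *vector* is $e=w'-w$. The next lemma is proved in Appendix C.

**Lemma VI.1 (Dipole Coordinate).** *Let $X$ be $E$-clustered, and let $0<r\le E/2$. Suppose each cluster has at most one designated dipole, of length at most $Q^2r$. In $O(\log(E/r))$ slots, every $u\in X$ can compute a number $\xi(u)$ with the following property. If $u,v$ lie in a cluster with dipole vector $e$, and $d(u,v)\le Q^2r$, then*
$$|\xi(v)-\xi(u)-\langle v-u,e\rangle|\le r^2/5 .$$

*Proof of Lemma IV.4.* Obtain $R$ and $U$ from Lemma IV.3, and color $U$ by Lemma V.2. Process the colors in order.

For color $j$, let $X$ consist of its nodes that do not hear the current $R$ at range $\rho$. These nodes are farther than $\rho$ from $R$, and the other nodes of color $j$ are $K^a\rho$-covered by $R$. We thin $X$ to a $\rho$-separated set and add it to $R$.

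In case (1), elect one node of $X$ per cluster. The covering radius is at most $\max\{E_J,K^{O(1)}\rho\}\le1$.

In case (2), put $\rho_1=K^a\rho$, so that $2\rho_1\le Q^2r$. Let $\ell$ be the least integer with $2^\ell\ge20\rho_1^2/r^2+3$. Run the following *pass* twice.

1. Among the nodes of $X$ that hear $X$ at range $\rho$, elect one node $w$ per cluster.
2. Among the other nodes of $X$ that hear the elected nodes at range $\rho_1$, elect one node $w'$ per cluster.
3. Compute $\xi$ from the dipoles $(w,w')$. Give $u$ the label $\lfloor5\xi(u)/r^2\rfloor\bmod2^\ell$.
4. Run a knockout at range $2\rho_1$, and replace $X$ by the survivors.

*The dipoles are valid.* An elected $w$ has another node of $X$ within $\rho_1$. That node lies in the same cluster and is a candidate in step 2. Conversely, other clusters deliver at most $c_0k(Q^5E_j)^{-\alpha}\le\rho_1^{-\alpha}/2$ to any node. So every candidate is within $2\rho_1$ of an elected $w$ in its own cluster. Dipole lengths therefore lie in $[r,2\rho_1]$.

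*Effect of a pass.* Let $u,v$ be survivors within distance $2\rho_1$, in a cluster with dipole vector $e$. Their labels are equal. By Lemma VI.1, $|\xi(u)-\xi(v)|\le4\rho_1^2+r^2/5$. So the two floors in step 3 differ by less than $2^\ell$, and hence coincide. Thus $|\xi(u)-\xi(v)|<r^2/5$, and
$$|\langle v-u,e\rangle|<2r^2/5. \tag{1}$$

*Two passes suffice.* Suppose distinct nodes $u,v$ with $d(u,v)\le\rho$ survive both passes. Then their cluster had a dipole in each pass, with vectors $e_1$ and $e_2$. The endpoints of $e_2$ survived the first pass. By (1), the vectors $e_1$, $e_2$ and $v-u$ have pairwise inner products below $2r^2/5$ in absolute value.

Each of these vectors has length at least $r$. Among three lines in the plane, two make an angle of at most $60^\circ$. So one of the inner products has absolute value at least $r^2/2$, a contradiction.

Since $\ell=O(\log K+\log(2\rho/r))$, Propositions III.1 and III.2 give the claimed covering radius. The time is dominated by $O(J)$ elections and is $O(J^2\tau\log\log n)$. ∎

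## VII. Distributed Implementation with Non-adaptive Power

**Theorem VII.1 (Performance).** *Half duplex nodes with one power level can compute a $(1,\gamma)$-ruling, for a constant $\gamma=\gamma(\alpha)$, w.h.p. in $O(\log n\log\log n)$ slots.*

*Proof.* Apply Lemma IV.2. The remaining nodes draw $O(\log n)$-bit names, which are distinct w.h.p. Run a knockout on these names at a range $r^*=\log^{-\Theta(1)}n$ that is a power of $1/2$. The result is $r^*$-separated, and for a suitable exponent the covering radius grows by at most 1.

It remains to double a separation $r$ to $\rho=2r$ in $O(\log n)$ slots, with covering radius $O(r)$. Doing this $O(\log\log n)$ times proves the theorem.

Let $B=O(1)$ bound the number of nodes within $25^a\rho$ of a node, including itself. We use the following fact [13]: for $s>B$, there are $s$ subsets $F_1,\dots,F_s$ of a ground set of size $O(B^2\log s)$, none contained in the union of $B$ others.

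Suppose the nodes have colors from $\{1,\dots,s\}$, distinct within distance $\rho$. Initially the colors are the names. Use one slot per ground element. A node of color $c$ transmits in the slots of $F_c$ and otherwise listens at range $\rho$.

Let $T_v$ be the set of slots in which $v$ transmits or hears. By Proposition III.1(3), $T_v$ lies in a union of at most $B$ of the sets. Hence at most $B$ colors $c'$ satisfy $F_{c'}\subseteq T_v$, and they include the colors of all nodes within $\rho$ of $v$. As its new color, $v$ takes an element of its own set that lies in none of the other such sets.

The new colors are again distinct within distance $\rho$, and there are $O(\log s)$ of them. Repeating this reaches $O(1)$ colors in $O(\log n)$ slots overall. A knockout on these colors at range $\rho$ completes the doubling. ∎

## VIII. Lower Bounds

**Theorem VIII.1 (Lower Bounds).** *Fix any $\omega_2>1$. Suppose an algorithm runs for $T$ slots and computes a $(1,\omega_2)$-ruling with probability at least $1/2$ on every $\frac12$-separated set of at most $n$ nodes.*

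1. *In half duplex mode, $T\ge\log n-O(1)$.*
2. *With $q$ power levels, $T\log(q+1)\ge\log n-O(1)$.*
3. *If all power levels lie in $[1/\Lambda,1]$, where $\Lambda\ge2$, then $T(T+\log\log\Lambda+3)\ge\log n-O(1)$.*

*In particular, $\Lambda=n^{O(1)}$ gives $T\ge(1-o(1))\sqrt{\log n}$.*

In the three cases, let $\Sigma$ be $2\cdot2^T$, $2(q+1)^T$ and $2(2^{T+3}\log\Lambda)^T$ respectively. The following lemma is proved in Appendix D.

**Lemma VIII.2 (One Pair).** *Run the algorithm on two isolated nodes whose gain $\kappa=\Gamma(u,v)$ has $\log\kappa$ uniform in $[1,2]$. They give the same output with probability at least $1/(4\Sigma)$.*

*Proof of Theorem VIII.1.* Place $\lfloor n/2\rfloor$ such pairs, with independent gains, along a line at spacing $s$. The two nodes of a pair are at a distance in $(1/2,1)$. For large $s$, a ruling contains exactly one node of each pair.

Fix the gains and the random tapes, and consider the run in which all pairs are isolated. It involves finitely many comparisons. Adding nonnegative interference preserves those that reach their thresholds. Sufficiently small interference also preserves those that fall strictly short. So for all large $s$, the real run equals the isolated run.

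By dominated convergence and Lemma VIII.2,
$$\tfrac12\le\big(1-\tfrac1{4\Sigma}\big)^{\lfloor n/2\rfloor}.$$
Hence $\Sigma=\Omega(n)$, which gives all three bounds. ∎

## IX. Conclusion

For threshold sensing with inverse polynomial minimum distance and polynomial power range, we have determined the time to compute a ruling, up to powers of $\log\log n$, in both duplex modes and for every number of power levels.

The fast algorithm relies on the model's exact thresholds and exact path-loss law. The lower bounds use widely spaced pairs, and they concern rulings rather than approximate link scheduling. It remains open to remove the $\log\log n$ factors, and to decide whether an unrestricted power range allows $o(\sqrt{\log n})$ slots.

## Appendix A: Appendix to Section IV

### Proof of Lemma IV.2

Let $\epsilon=(1-2/\alpha)/5$ and $K_0=(\log n)^{2/\epsilon}$. Suppose the current set has load $K\ge K_0$ at scale 1. Initially $K=n$. Each node transmits with probability $K^{-\epsilon}$. A silent node drops out if it hears the transmitters at range $\rho=K^{-1/\alpha-\epsilon}$.

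Put $D=(2c_0)^{1/\alpha}K^{-\epsilon}\le1$. Transmitters beyond distance $D$ deliver at most $c_0KD^{-\alpha}=\rho^{-\alpha}/2$. So every dropped node has a transmitter within $D=O(\log^{-2}n)$.

Divide the plane into squares of diameter $\rho$. W.h.p., every square with at least $K^\epsilon\log^2n$ nodes contains a transmitter, and then all its silent nodes drop out. By a Chernoff bound, w.h.p. every square of the unit grid contains $O(K^{1-\epsilon})$ transmitters. The new load at scale 1 is therefore
$$O\big(K^{1-\epsilon}+\rho^{-2}K^\epsilon\log^2n\big)=O\big(K^{1-\epsilon}+K^{1-2\epsilon}\log^2n\big)\le K^{1-\epsilon/2}.$$

After $O(\log\log n)$ steps the load is at most $K_0$. The total covering radius is $O(\log\log n/\log^2n)\le1$. ∎

### Proof of Lemma IV.3

Let $\ell=\lceil b\log K\rceil$ for a large constant $b$. Put $\rho_1=K^a\rho$ and $\rho_2=\ell(c_0K^{1+2a})^a\rho_1$. By Propositions III.1 and III.2, $\rho_2$ bounds the covering radius of an $\ell$-bit knockout at range $\rho_1$.

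Initially all nodes are active. Repeat the following round $\lceil5\log H/\log K\rceil$ times.

1. Active nodes draw random $\ell$-bit labels and run a knockout at range $\rho_1$. Losing the knockout does not deactivate a node.
2. Survivors that do not hear the survivors at range $\rho$ join $R$.
3. The new members of $R$, and all nodes that hear them at range $\rho_2$, become inactive.

Let $U$ be the set of nodes still active at the end. The time is $O(\log H)$. Steps 2 and 3 keep $R$ $\rho$-separated. By Proposition III.1, every inactive node is $K^{O(1)}\rho$-covered by $R$. This proves (1).

For (2), imagine that all nodes of $A$ draw labels in every round. Suppose that in some round $u$ is active and the labels within $\rho_1+\rho_2$ of $u$ are distinct. There is a survivor within $\rho_2$ of $u$, and it has no other survivor within $\rho_1$. By Proposition III.1(3) it joins $R$, so $u$ becomes inactive.

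The disk in question holds at most $\ell^2K^c$ nodes, with $c$ independent of $b$. Two of their labels coincide with probability at most $\ell^4K^{2c}2^{-\ell}$, which is at most $1/K$ for large $b$. Hence $u\in U$ implies an event of probability at most $H^{-5}$, namely a coincidence in every round. These events are independent for nodes that are pairwise more than $2(\rho_1+\rho_2)$ apart.

Let $K_1=\log^{O(1)}n$ be an integer, at least $K_0$, that bounds the load at scale $2(\rho_1+\rho_2)$ for all $K\le K_0$. Put $s=\lceil\log n\rceil$ and $k=sK_1$.

If a disk of radius $H\rho$ contains more than $k$ nodes of $U$, a greedy choice finds $s$ of them with independent events. They lie within $2H\rho$ of one node. There are at most $n(4c_0KH^2)^s\le nH^{4s}$ such choices. The failure probability is thus at most $nH^{-s}=n^{-\omega(1)}$. ∎

## Appendix B: Appendix to Section V

### Proof of Lemma V.1

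We use $Q\ge k^{a+3}$ throughout.

*Time.* All received powers are at most $n^{O(1)}$, by the minimum distance assumption. Calibration searches among the $O(Q^2\log n)$ thresholds $Q^{-2}D^{-\alpha}(1+Q^{-2})^i$. It returns the largest threshold reached, or 0 if there is none, in $O(\log Q)$ slots. Step 2 searches among $O(\log n)$ thresholds $1.1^i\sigma$, so each trial takes $O(\log\log n)$ slots.

*Part (1).* Let $u$ have another node of $C$ within $D$. Let $Z$ be the component of $u$ in the graph joining nodes of $C$ at distance at most $QD$. Let $Z'\supseteq Z$ be its component for distance $Q^2D$. Both have at most $k$ nodes, since $k+1$ connected nodes would violate the load bound.

We first show that a trial puts nodes of $Z$ on both sides with probability at least $1-Q^{-1/2}$. Choose $z\in Z$ maximizing $I_Z(z)$, and let $M=I_Z(z)\ge D^{-\alpha}$. For $v\in Z$, define
$$\mu(v)=\sum_{w\in Z\setminus\{v\}}\Gamma(w,v)(x_w-x_v).$$
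Since $\Gamma$ is symmetric, $\sum_{v\in Z}\mu(v)=0$.

Some $w\in Z$ has $\Gamma(w,z)\ge M/k$. Condition on all powers except $x_w$. Then $\mu(z)$ takes $Q$ equally likely values, spaced at least $M/(kQ)$ apart. So $|\mu(z)|\ge M/Q$ except with probability $3k/Q\le Q^{-1/2}$. When this holds, the zero sum gives one node of $Z$ with $\mu\ge M/(kQ)$ and another with $\mu\le-M/(kQ)$.

At $v\in Z$, received power minus threshold equals
$$\mu(v)+\sum_{w\in C\setminus Z}\Gamma(w,v)(x_w-x_v)+x_v\big(I_C(v)-\hat I(v)\big).$$
Nodes outside $Z$ have total gain at most $c_0k(QD)^{-\alpha}\le c_0kM/Q^2$ to $v$. This bounds the second term and shows that $I_C(v)\le2M$. The third term is then at most $2M/Q^2$ in absolute value. Together these errors are smaller than $M/(kQ)$, so the two nodes receive different bits.

The trials are independent. So w.h.p., for every such $u$, one of the $\Theta(\log n/\log Q)$ trials splits its component $Z$.

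Fix such a trial, and choose $v\in Z'$ maximizing $S(v)$. Some edge of $Z$ joins opposite sides, so $S(v)\ge(QD)^{-\alpha}\ge Q^2\sigma$. The nodes on the side opposite to $v$ are of three kinds.

- Nodes outside $Z'$ contribute at most $c_0k\sigma$ to $S(v)$ in total.
- A non-donor $w\in Z'$ contributes $\Gamma(w,v)\le S(w)<\sigma$.
- A donor $w\in Z'$ has $p_w\ge\sigma/(1.1\,S(v))$, by the choice of $v$.

In step 3, node $v$ therefore receives at least
$$\frac{\sigma}{1.1\,S(v)}\big(S(v)-(c_0+1)k\sigma\big)\ge0.9\sigma .$$
So $v$ joins $C'$ or is already blocked. In either case it is $2k^aQ^3D$-covered by $C'$. Since $d(u,v)\le kQ^2D$, node $u$ is $Q^4D$-covered.

*Part (2).* Suppose first that $X$ lies in one batch. Donors farther than $Q^3D$ from a node deliver at most $c_0k(Q^3D)^{-\alpha}\le0.4\sigma$ to it. So each node of $X$ received at least $\sigma/2$ from donors within $Q^3D$.

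By symmetry of $\Gamma$, a donor $w$ delivers exactly $p_wS(w)<\sigma$ in total to the opposite side. Hence at least $|X|/2$ donors are $Q^3D$-covered by $X$. They lie on the side opposite to $X$, so together with $X$ they number at least $\frac32|X|$.

Different batches are more than $2Q^3D$ apart, so they $Q^3D$-cover disjoint sets. Summing over batches proves the claim for every $X$. ∎

### Proof of Lemma V.2

Put $D_j=Q^{12j}\rho$ and $C_1=U$. For $j=1,\dots,J$, let $V_j$ consist of the nodes of $C_j$ that do not hear $C_j$ at range $D_j$, and let $C_{j+1}=\mathrm{Shrink}(C_j,QD_j)$. Each $V_j$ is $D_j$-separated.

Suppose $C_{J+1}$ contained a node. Applying Lemma V.1(2) $J$ times would give at least $(3/2)^J>k$ nodes of $U$ within $\sum_jQ^4D_j\le H\rho$ of it. So $C_{J+1}=\emptyset$.

A node of $C_j\setminus V_j$ has another node of $C_j$ within $k^aD_j\le QD_j$. It is therefore $Q^5D_j$-covered by $C_{j+1}$. Following these covers from any $u\in U$, we reach some $V_j$ after travelling at most $\sum_{i<j}Q^5D_i\le2Q^{-7}D_j$.

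Give $u$ the least color $j$ such that $u\in V_j$ or $u$ hears $V_j$ at range $2Q^{-7}D_j$. Then $u$ is within $2k^aQ^{-7}D_j\le E_j/2$ of a unique node of $V_j$. Group the nodes of color $j$ by this node. The groups have diameter at most $E_j$ and are at least $D_j-E_j\ge Q^5E_j$ apart. ∎

### Proof of Lemma V.3

Write $E=E_j$, and repeat the following $J$ times. The nodes of $C$ that do not hear $C$ at range $E$ are elected and leave $C$. Then $C$ is replaced by $\mathrm{Shrink}(C,E)$.

Other clusters deliver at most $c_0k(Q^5E)^{-\alpha}<E^{-\alpha}$. So a node is elected exactly when it is the only node of $C$ in its cluster.

Clusters are more than $Q^4E$ apart. By Lemma V.1, a cluster with at least two nodes of $C$ therefore keeps at least one of them, and at most two thirds of them. It starts with at most $k$ nodes and $k(2/3)^J<1$, so it elects a node within $J$ iterations. ∎

## Appendix C: Appendix to Section VI

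### Proof of Lemma VI.1

Let $W_0$ and $W_1$ be the sets of first and second endpoints of the dipoles. Put $f_i(u)=I_{W_i}(u)^{-2/\alpha}$ for $u\notin W_i$, and $f_i(u)=0$ for $u\in W_i$. In a cluster with a dipole, $f_i(u)\in[0,E^2]$.

By binary search in this interval, $u$ learns both values to within $r^2/100$. It sets $\xi(u)$ to the resulting estimate of $(f_0(u)-f_1(u))/2$. In clusters without a dipole the result is irrelevant.

Interference may change $f_i(u)$ by much more than $r^2$. We show that it nearly cancels in $\xi(v)-\xi(u)$.

Rescale so that $E=1$, and put $h=Q^2r$. Let $(w,w')$ be the dipole in the cluster of $u$ and $v$. For $s,t\in[0,1]$, define
$$x_s=u+s(v-u),\qquad y=x_s-w-t(w'-w),$$
$$\phi=\sum_{(z,z')}|x_s-z-t(z'-z)|^{-\alpha},$$
where the sum runs over the other dipoles. Then $|y|\le1$, $|\partial_sy|,|\partial_ty|\le h$ and $\partial_s\partial_ty=0$.

The points $z+t(z'-z)$ are at least $Q^4$ from each other and from $x_s$. Apply Proposition III.1(2) and differentiate term by term. With $\eta=Q^{-8}$, this gives
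$$\phi=O(\eta),\qquad|\partial_s\phi|,|\partial_t\phi|=O(\eta h),\qquad|\partial_s\partial_t\phi|=O(\eta h^2).$$

Now set
$$F(s,t)=|y|^2\big(1+|y|^\alpha\phi\big)^{-2/\alpha}.$$
Then $F(0,i)=f_i(u)$ and $F(1,i)=f_i(v)$ for $i=0,1$. Write $F=|y|^2+\phi\,G(y,\phi)$, where
$$G(y,\phi)=|y|^{2+\alpha}\psi(|y|^\alpha\phi),\qquad\psi(x)=\frac{(1+x)^{-2/\alpha}-1}{x}.$$

The function $\psi$ extends smoothly to $[0,1]$, and $|y|^\alpha$ is twice continuously differentiable because $\alpha>2$. So $G$ and its derivatives up to order two are bounded on $\{|y|\le1,\ 0\le\phi\le1\}$. The product and chain rules give
$$\partial_s\partial_tF=-2\langle v-u,e\rangle+O(\eta h^2).$$

Integrating over the unit square yields
$$\frac{f_0(v)-f_1(v)}2-\frac{f_0(u)-f_1(u)}2=\langle v-u,e\rangle+O(Q^{-4}r^2).$$
The measurement errors add at most $r^2/50$, so the total error is at most $r^2/5$. ∎

## Appendix D: Appendix to Section VIII

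### Proof of Lemma VIII.2

For a random tape and a gain $\kappa$, the *mirror run* is the run in which both nodes use that tape. Put $\delta=2^{-T-2}$. The *signature* of the tape consists of its output in the mirror run, together with the following data from that run:

- in case 1, the set of slots in which it transmits;
- in case 2, its sequence of powers;
- in case 3, for each slot, either "silent" or the value $\lfloor(\log p)/\delta\rfloor$, where $p$ is its power.

There are at most $\Sigma$ signatures. In case 3 this uses $3+\delta^{-1}\log\Lambda\le2^{T+3}\log\Lambda$.

In cases 1 and 2, call every tape *safe*. In case 3, a fixed tape prescribes fewer than $2^T$ pairs $(p,\theta)$, one for each slot and each history of earlier bits. Call the tape safe for $\kappa$ if
$$|\log\kappa+\log p-\log\theta|\ge\delta$$
for each of these pairs with $p,\theta>0$. A fixed tape is unsafe with probability at most $2^T\cdot2\delta=1/2$ over $\kappa$.

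Suppose the two nodes have safe tapes with equal signatures. We show by induction on slots that each follows its own mirror run.

- In case 1, either both transmit and learn nothing, or both are silent and receive power 0.
- In case 2, each receives exactly the power it receives in its mirror run.
- In case 3, either both are silent, or the logarithms of their powers differ by less than $\delta$. By safety, replacing a node's own power with its partner's does not change its comparison with a positive threshold. A nonpositive threshold is always reached.

So the two outputs agree.

Let $\pi(\kappa)$ be the probability that a random tape is safe for $\kappa$. The tapes are independent and identically distributed. By the Cauchy–Schwarz inequality, given $\kappa$, both are safe with equal signatures with probability at least $\pi(\kappa)^2/\Sigma$. Since $\mathbb E\,\pi(\kappa)\ge1/2$, Jensen's inequality gives the bound $1/(4\Sigma)$. ∎
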